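# When Agents Leave: The Limits of Cost-Balancing in Dynamic Markets with Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A platform that postpones matches to thicken its market may lose the agents it is holding. Liu, Zhang and Zhang (2026) prove that their Cost-Balancing rule is 2-competitive on balanced streams when nobody leaves, and they pose abandonment as an open direction. We ask what any forecast-free rule can guarantee once agents abandon.

**Methodology/results:** We add exponential patience to their $N$-sided model, allowing arbitrary finite arrival streams and arbitrary monotone matching costs. The benchmark knows all arrivals but not the patience times. Let $\Lambda$ be the cost of losing a complete tuple relative to its cheapest member. Let $\Gamma$ be the largest abandonment rate relative to the cost-weighted mean rate, and put $\rho_0=\min\{\Lambda^{1/2},(\Lambda\Gamma)^{1/3}\}$. If a least patient type is also the cheapest to lose, then no forecast-free policy, even a randomized one, guarantees a ratio below $\rho_0/7$. In every market, one of two randomized variants of Cost-Balancing guarantees $15N\rho_0$. The lower bound therefore has the right order for each fixed $N$. With $N$ identical types, it is $N^{1/3}/7$ even on balanced streams.

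**Managerial implications:** Under abandonment, the worst-case value of a demand forecast grows with the asymmetry between the sides of the market. With two sides, it grows as the cube root of the cost ratio if both are equally patient. It grows as the square root of the patience ratio if waiting costs are equal and there are no penalties.

## 1. Introduction

In the queue-length model of Liu, Zhang and Zhang (2026), delay carries little risk. Queues only grow between matches, so a match that is available now will be available later at no higher price. Their Cost-Balancing (CB) rule waits until the accumulated waiting cost equals that price. On balanced streams it pays at most twice the clairvoyant optimum, whatever the number of types and their waiting costs.

Abandonment lets prices rise as well as fall. The departure of a rider who is cheap to lose can strand a driver who is expensive to lose. It can also thin the pool until the remaining matches are no longer worth making. We call this effect *erosion*. A platform can avoid erosion by matching early, but it then gives up thickness that later arrivals would have rewarded. This paper determines, up to a factor depending only on $N$, how costly that dilemma can be.

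### Our Contributions

1. We prove a lower bound of $\rho_0/7$ for every market in which a least patient type is also the cheapest to lose. It holds against randomized policies and uses a matching cost with only three values.

2. We give two variants of CB, the better of which is $15N\rho_0$-competitive in every market. For fixed $N$, the optimal ratio in the markets of item 1 thus moves from order $\Lambda^{1/3}$ to order $\Lambda^{1/2}$ as $\Gamma$ grows from $1$ to $\sqrt\Lambda$.

3. We place the worst ratio among two-sided markets with a given $\Lambda$ between $\sqrt\Lambda/2$ and $\sqrt\Lambda+2$.

4. On balanced streams, we obtain the ratio $N+1$ for all parameters and rule out any guarantee independent of $N$.

Section 2 discusses earlier work, and Section 3 states the model and the main theorem. Section 4 isolates the mechanism behind the lower bounds. Section 5 proves the theorem, Section 6 treats balanced streams, and Section 7 lists what remains open.

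## 2. Literature Review

### 2.1 Competitive Analysis of Match Timing

The closest work is Liu, Zhang and Zhang (2026). We take from them the model and the balancing principle. Our lower bound builds on their instance, in which a standing pool makes later matches almost free. Their proof compares the $k$-th matches of two policies, and they note that abandonment breaks this comparison. Related rent-or-buy arguments appear in Karlin et al. (1994) and Dooly, Goldman and Scott (2001). Kawase and Nakayoshi (2024) let the cost depend on the size of the matched group. In these timing models, requests wait until they are served.

### 2.2 Matching with Abandonment

Most of this literature assumes stationary stochastic arrivals. Aouad and Sarıtaç (2022) and Arnosti et al. (2026) prove performance guarantees when the rates are known. AmaniHamedani, Aouad and Saberi (2025) give approximation schemes, and Aveklouris et al. (2021) obtain asymptotically optimal policies from a fluid model. He, Wei and Xu (2026) study longest-queue policies with the same holding costs and abandonment penalties that we use. Ashlagi et al. (2018) allow adversarial arrivals, but maximize rewards. We know of no earlier competitive bound that combines abandonment, adversarial arrivals and queue-dependent matching costs.

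### 2.3 Simple Policies for Fluctuating Prices

Reservation prices and square-root ratios are familiar from online search (El-Yaniv et al. 2001). Lorenz, Panagiotou and Steger (2009) show that randomization does not remove the square root when minimizing. There the adversary sets prices freely within a range. Here it can move prices only by supplying agents, whose losses the benchmark must also pay. This restriction produces the cube root. We also use the averaging argument of Yao (1977) and the device of replacing a counter by memoryless randomization (Raghavan and Snir 1994).

## 3. Model, Algorithms, and Main Results

### 3.1 The Multi-sided Matching Problem with Abandonment

There are $N\ge2$ types. A *stream* is a finite list of arrival times and types, fixed in advance. It need not contain equally many agents of each type. Events are processed one at a time.

A match removes one agent of every type. It is feasible when the queue vector $\mathbf x$ lies in $\mathcal F=\{\mathbf x\in\mathbb Z_+^N:\min_i x_i\ge1\}$, and it costs $f(\mathbf x)$. As in Liu, Zhang and Zhang, $f$ is positive, finite and componentwise non-increasing on $\mathcal F$.

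Each waiting type-$i$ agent costs $c_i\ge0$ per unit time. It abandons independently at rate $\theta_i>0$, incurring a penalty $p_i\ge0$. The system runs until everyone has left.

Let $A_i$ and $D_i$ count type-$i$ arrivals and abandonments. Let $m$ count matches, and let $M$ be their total cost. Since $\mathbb E D_i=\theta_i\,\mathbb E\int X_i(t)\,dt$, the expected total cost is

$$
J=\mathbb E\Big[\sum_i\ell_iD_i+M\Big],\qquad D_i=A_i-m,\qquad \ell_i:=p_i+c_i/\theta_i. \tag{1}
$$

We assume $\ell_i>0$ and call it the cost of losing a type-$i$ agent. A *market* is a list $(\ell_i,\theta_i)_{i\le N}$. Put

$$
\ell=\sum_i\ell_i,\qquad \mu=\min_i\ell_i,\qquad h=\sum_i\ell_i\theta_i,\qquad
\Lambda=\frac\ell\mu,\qquad \Gamma=\frac{\ell\max_i\theta_i}{h}.
$$

Then $\Lambda\ge N$ and $1\le\Gamma\le\Lambda$. A market is *aligned* if some type has both the largest $\theta_i$ and the smallest $\ell_i$. Markets with a common abandonment rate are aligned, as are markets with common $c_i$ and $p_i$.

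A *forecast-free* policy knows the market and $f$, observes the past, and may randomize. The benchmark $J^{OPT}$ is the infimum of (1) over policies that also know the whole stream. They still learn of abandonments only as these occur.

**Definition 1.** A policy $\pi$ is $\rho$-competitive if $J^\pi\le\rho J^{OPT}$ on every stream. The optimal ratio $\rho^*$ of a market is the infimum of those $\rho$ for which every admissible $f$ has a $\rho$-competitive forecast-free policy.

Our lower bounds remain valid if the benchmark also knows the patience times, since that knowledge can only lower its cost.

### 3.2 Two Cost-Balancing Algorithms

Write $a(\mathbf x)=\sum_i\theta_ix_i$ for the abandonment rate of a pool and $w(\mathbf x)=\sum_i\ell_i\theta_ix_i$ for its loss rate. Note that $w\ge\mu a$. Both algorithms replace the CB timer by an exponential one. Matching at rate $g/f(\mathbf x)$ spends $g$ per unit time in expectation.

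**Algorithm 1 (Abandonment Balancing, $AB_\beta$).** Whenever $\mathbf x\in\mathcal F$, match at rate $\beta a(\mathbf x)/f(\mathbf x)$.

For the second algorithm, choose a type $k$ maximizing $\ell_k\theta_k$ and set

$$
\eta=\ell_k\theta_k,\qquad \Theta=\sum_i\theta_i,\qquad \widehat\Gamma=\frac{\ell\Theta}{\eta},\qquad
\alpha=\max\{4,(4\Lambda\widehat\Gamma)^{1/3}\}.
$$

Because $h/N\le\eta\le h$, we have $\Gamma\le\widehat\Gamma\le N^2\Gamma$.

**Algorithm 2 (Cost-Balancing with a Reserve Price, RCB).** Let $\mathbf x$ count the waiting agents who have not been written off. Call $\mathbf x$ *open* if $\mathbf x\in\mathcal F$ and $f(\mathbf x)\le\ell/\alpha$. While $\mathbf x$ is open:

- match at rate $\alpha\eta x_k/f(\mathbf x)$;
- write off one type-$k$ agent at rate $\alpha\eta x_k/\ell$.

Otherwise, wait.

A written-off agent is never matched. It stays until it abandons, and its presence can only lower the actual matching cost. Write-offs keep a stranded agent from driving the timer for too long.

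### 3.3 Main Result

**Theorem 1.** *Let $\rho_0=\min\{\Lambda^{1/2},(\Lambda\Gamma)^{1/3}\}$.*

*(a) In every market, one of $AB_{\sqrt{\mu\ell}}$ and RCB is $15N\rho_0$-competitive for all admissible $f$.*

*(b) In every aligned market,*

$$
\rho^*\ \ge\ \left[\Big(\frac8\Lambda\Big)^{1/2}+\Big(\frac{54}{\Lambda\Gamma}\Big)^{1/3}\right]^{-1}>\ \frac{\rho_0}{7}.
$$

With a common abandonment rate, $\Gamma=1$, so $\rho^*$ has order $\Lambda^{1/3}$ for fixed $N$. Now take two types with equal waiting costs and no penalties, one of them $T\ge1$ times as patient as the other. Then $\Lambda=1+T$ and $\Gamma=\Lambda/2$, so $\rho^*$ has order $\sqrt T$.

Without penalties, scaling all the $\theta_i$ by a common factor changes neither $\Lambda$ nor $\Gamma$. The lower bound therefore persists however slowly agents abandon, although the hard streams then stretch over longer horizons.

## 4. The Erosion Principle

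### 4.1 The Cost of Not Knowing the Last Batch

Suppose that a standing pool is useful while arrivals continue but is lost once they stop. A clairvoyant platform clears it once, at the last batch. A forecast-free platform must either clear it after every batch or risk losing it.

To make this precise, fix an integer $q\ge1$ and reals $d>0$ and $R\ge1$, and put $P=\ell/R$. Batches arrive at times $0,d,2d,\dots$, and the stream $\sigma_n$ consists of the first $n$ batches. Assume that:

- **(i)** every batch has at least $q$ type-1 agents, and type 1 is among its least numerous types;
- **(ii)** $f(\mathbf x)\ge P$ whenever $x_1\le q$.

*Charge* each departing type-1 agent $\ell$ if it abandons, and the cost of its match otherwise. For a forecast-free policy $\pi$, let

$$
v_r=\mathbb E\min\{X_1(rd-),q\}.
$$

This number is the same on all $\sigma_n$ with $n\ge r$. Finally, fix $\bar n$ and draw $\nu\in\{1,\dots,\bar n\}$ independently, with $\Pr(\nu\ge r)=(1-1/R)^{r-1}$ for $r\le\bar n$. Then $\mathbb E\nu\to R$ as $\bar n\to\infty$.

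**Lemma 1.** *Suppose that, on each $\sigma_n$ with $n\le\bar n$, the expected charge from time $nd$ onward is at least $\ell(v_n-\delta)$. Then*

$$
\mathbb E J^\pi(\sigma_\nu)\ge Pq\,\mathbb E\nu-\ell\delta .
$$

*Proof.* By (i) and (1), $D_j\ge D_1$ for every $j$. Hence $J^\pi$ is at least the expected total charge.

Consider the interval $[(r-1)d,rd)$. At least $q-\min\{X_1(rd-),q\}$ type-1 agents depart in it from states with $X_1\le q$. If $X_1$ reaches $q$, this follows because $X_1$ falls in unit steps. Otherwise every departure is from such a state, and at least $q$ agents arrived.

By (ii) and $\ell\ge P$, each of these departures is charged at least $P$. Therefore

$$
J^\pi(\sigma_n)\ge P\sum_{r\le n}(q-v_r)+\ell v_n-\ell\delta .
$$

Average over $\nu$. The coefficient of $v_r$ becomes $\ell\Pr(\nu=r)-P\Pr(\nu\ge r)$, which is nonnegative. ∎

The competitive ratio of $\pi$ is at least $\mathbb EJ^\pi(\sigma_\nu)/\mathbb EJ^{OPT}(\sigma_\nu)$. Very small batches already give a square root.

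**Proposition 1.** *For every $\Lambda\ge2$, the supremum of $\rho^*$ over two-sided markets with this $\Lambda$ lies between $\Lambda/(2\sqrt\Lambda-1)$ and $\sqrt\Lambda+2$.*

*Proof.* The upper bound is Proposition 2 below. For the lower bound, take $\ell_1=\Lambda-1$, $\ell_2=1$, $q=d=1$ and $R=P=\sqrt\Lambda$. Let $f=P$ if $x_1=1$, and $f=\varepsilon\in(0,P)$ if $x_1\ge2$. The first batch is $(2,2)$ and each later batch is $(1,2)$.

Let $\theta_1\to0$ and $\theta_2\to\infty$ with the $\ell_i$ fixed. With probability tending to one, all type-1 patience times exceed $\bar n$ and all type-2 patience times are below $1$. On this event no match is feasible on $\sigma_n$ from time $n$ onward. Lemma 1 therefore applies with $\delta\to0$, uniformly over policies.

The benchmark can match one pair after each batch and a second pair after the last. Its limiting cost is at most $n\varepsilon+P+n-1$. Letting $\varepsilon\to0$ and then $\bar n\to\infty$ gives the ratio $PR/(P+R-1)=\Lambda/(2\sqrt\Lambda-1)$. ∎

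### 4.2 Where the Two Exponents Come From

This subsection is informal; Section 5.4 gives the proof.

When patience is comparable across types, the cheap side does not vanish between batches. The adversary can instead supply $\xi$ surplus cheap agents per standing tuple and make the price sensitive to their number. A large surplus erodes quickly, so batches can be close together and the standing pool is cheap to hold. The drawback is that the benchmark loses this surplus at the end.

Per standing tuple, the online policy pays about $\ell$. As a fraction of $\ell$, the benchmark pays about

$$
\underbrace{1/R}_{\text{one clearing}}+\underbrace{\xi/\Lambda}_{\text{final surplus}}+\underbrace{R/\Lambda}_{\text{eroded agents}}+\underbrace{R/(\Gamma\xi)}_{\text{holding}}.
$$

The first and third terms have product $1/\Lambda$, which gives the square root. The first, second and fourth have product $1/(\Lambda\Gamma)$, which gives the cube root.

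## 5. Competitive Ratio Analysis

### 5.1 Comparing Two Policies by Their Lag

Fix a stream and any policy that knows it, called the *comparator*. Let $\mathbf y$ be its queue vector and $\mathbf x$ the vector used by the online algorithm. Primes mark the comparator's counts. Its expected cost is $L'+C'$, where

$$
L'=\mathbb E\sum_i\ell_iD_i'=\mathbb E\int w(\mathbf y)\,dt
$$

and $C'$ is its expected matching cost.

Couple the two systems as follows. A type-$i$ abandonment occurs in both at rate $\theta_i\min\{x_i,y_i\}$. It occurs only in the system with the longer type-$i$ queue at rate $\theta_i|x_i-y_i|$. Each system then has its correct law. Define the *lag*

$$
s=\min_i(x_i-y_i).
$$

Arrivals and common abandonments leave $s$ unchanged. A comparator match raises it by one, and an online match lowers it by one. An abandonment in the comparator's system alone cannot lower $s$. It occurs only if $s<0$, and it leaves $s\le0$.

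Call an abandonment in the online system alone a *break* if it lowers $s$. Breaks occur only if $s>0$, and then at a rate $b\le\Theta s$. Let $B$ count breaks. Let $U_0$ count write-offs that lower $s$, and $U_1$ the other write-offs. The lag starts and ends at zero, so

$$
m'-m\le B+U_0. \tag{2}
$$

When $s>0$, we have $\mathbf x\ge\mathbf y+s\mathbf 1$. Hence $\mathbf x\in\mathcal F$ and $f(\mathbf x)\le f(\mathbf y+s\mathbf 1)$. If $y_i\ge1$, monotonicity also gives

$$
f(\mathbf y-\mathbf e_i+j\mathbf 1)\le f(\mathbf y+(j-1)\mathbf 1),\qquad j\ge2. \tag{3}
$$

Thus one abandonment shifts the list of prices $f(\mathbf y+j\mathbf 1)$ by at most one position.

All counts below are bounded, only finitely many states are reachable, and both systems empty almost surely. We may therefore integrate drift inequalities over all time.

### 5.2 The Square-Root Guarantee

**Proposition 2.** *For every $\beta>0$ and every comparator,*

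$$
J^{AB_\beta}\le\mathbb E\sum_i(\ell_i+\beta)D_i'+(N+\ell/\beta)\,C'. \tag{4}
$$

*In particular, $AB_{\sqrt{\mu\ell}}$ is $(N+\sqrt\Lambda)$-competitive.*

*Proof.* Put $\varphi=f/(\beta+f)$ and

$$
\Psi=\sum_{j=1}^{s}\varphi(\mathbf y+j\mathbf 1),
$$

which is zero when $s\le0$. Arrivals do not raise $\Psi$. A comparator match raises it by at most $\varphi(\mathbf y)\le f(\mathbf y)/\beta$. When $s\le0$, no other event changes $B+\Psi$.

Suppose $s>0$, and write $\varphi_s=\varphi(\mathbf y+s\mathbf 1)$. A break raises $B+\Psi$ by $1-\varphi_s$. By (3) and $\varphi\le1$, a common abandonment raises it by at most $1-\varphi_s$. These events have total rate at most $a(\mathbf x)$.

An online match lowers $\Psi$ by $\varphi_s$. It occurs at rate at least

$$
\frac{\beta a(\mathbf x)}{f(\mathbf y+s\mathbf 1)}=a(\mathbf x)\,\frac{1-\varphi_s}{\varphi_s}.
$$

The drift of $B+\Psi$ is therefore nonpositive, and $\mathbb EB\le C'/\beta$.

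The algorithm's expected matching cost is at most $\beta\,\mathbb E\int a(\mathbf x)\,dt=\beta\,\mathbb E\sum_iD_i$. Hence $J^{AB_\beta}\le\mathbb E\sum_i(\ell_i+\beta)D_i$. By (2) with $U_0=0$, we have $D_i=D_i'+m'-m\le D_i'+B$, which proves (4).

For $\beta=\sqrt{\mu\ell}$, the right side of (4) is at most $(1+\sqrt\Lambda)L'+(N+\sqrt\Lambda)C'$. ∎

### 5.3 The Cube-Root Guarantee

Rapid erosion requires a large comparator pool, which the comparator pays to hold. The next potential uses this by discounting the lag according to $a(\mathbf y)$.

**Proposition 3.** *If $\widehat\Gamma\le\sqrt\Lambda$, then RCB is $9\alpha$-competitive.*

*Proof.* The hypothesis gives $\alpha\ge4^{1/3}\widehat\Gamma$. Since also $\alpha\ge4$, the constant $\kappa=\alpha^2\eta/4$ satisfies $\kappa\ge\ell\Theta$. Moreover,

$$
\zeta(\mathbf y):=\frac{\ell^2\Theta\,a(\mathbf y)}{\kappa}
\le\frac{4\Lambda\widehat\Gamma}{\alpha^2}\,w(\mathbf y)\le\alpha w(\mathbf y). \tag{5}
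$$

**Step 1: Reduction to lost matches.** Let $u=x_k-y_k-s\ge0$, which starts at zero. A write-off lowers $s$ exactly when $u=0$, and then $u$ stays zero. Any other write-off lowers $u$ by one.

Only a break, or a type-$k$ abandonment in the comparator's system alone, can raise $u$. Each raises it by at most one. Hence $U_1\le B+D_k'$.

By the choice of the two rates in RCB, its expected matching cost is at most $\ell\,\mathbb E[U_0+U_1]$. Using (1), (2) and $\ell/\ell_k=\ell\theta_k/\eta\le\widehat\Gamma$, we obtain

$$
J^{RCB}\le(1+\widehat\Gamma)L'+2\ell\,\mathbb E[B+U_0]. \tag{6}
$$

**Step 2: The potential.** For $0<v<\ell$, let $K_v$ be the number of $j\in\{1,\dots,s\}$ with $\alpha f(\mathbf y+j\mathbf 1)>v$. Define

$$
\Phi(\mathbf y,s)=\int_0^\ell\Big(K_v-\frac{v\,a(\mathbf y)}{\kappa}\Big)^+dv,
\qquad Q=\ell(B+U_0)+2\Phi .
$$

The potential $\Phi$ vanishes for $s\le0$ and is non-decreasing in $s$. Arrivals do not raise it.

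Consider a comparator match from state $\mathbf y$. If $s<0$, then $\Phi$ stays zero. Otherwise $K_v$ rises by at most one, and $v\,a(\mathbf y)/\kappa$ falls by $v\Theta/\kappa\le1$. For $v\ge\alpha f(\mathbf y)$, the new $K_v$ is zero. Thus $\Phi$ rises by at most $2\alpha f(\mathbf y)$, and $Q$ by at most $4\alpha f(\mathbf y)$.

We show that the remaining events give $Q$ a drift of at most $4\alpha w(\mathbf y)$. Let $I$ be the indicator that $\mathbf x$ is open. Write-offs do not raise $\Phi$. They count toward $U_0$ only when $x_k=y_k+s$, so they contribute at most $\alpha w(\mathbf y)+\alpha\eta s^+I$ to the drift. This settles the case $s\le0$.

**Step 3: Two estimates for positive lag.** Let $s>0$. Write $a=a(\mathbf y)$, $\zeta=\zeta(\mathbf y)$, and

$$
\tau=\alpha f(\mathbf y+s\mathbf 1),\qquad V=\min\{\ell,\kappa s/a\},
$$

with $V=\ell$ if $a=0$. Note that $K_v=s$ for $v<\tau$.

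First consider lowering $s$ by one. For $v<\min\{\tau,V\}$, the integrand of $\Phi$ falls by $\min\{1,s-va/\kappa\}\ge1-v/V$. Elsewhere it does not rise. Hence

$$
\Delta:=\Phi(\mathbf y,s)-\Phi(\mathbf y,s-1)\ge\tfrac12\min\{\tau,V\}. \tag{7}
$$

Next consider a common abandonment. By (3), the new $K_v$ is at most $\min\{K_v+1,s\}$. Update $K_v$ first, keeping $a$ fixed. This raises the integrand by at most one, and only for $\tau\le v<V$. Then update $a$, which raises $\Phi$ by at most $\int_0^\ell v\Theta/\kappa\,dv=\ell^2\Theta/(2\kappa)$.

Common abandonments have total rate $a$, and $aV\le\kappa s$. They therefore contribute at most $2\kappa s\,\mathbf 1_{\{\tau<V\}}+\zeta$ to the drift of $Q$.

Let $\lambda\ge I\alpha\eta s/f(\mathbf x)$ be the online match rate. Altogether, the drift of $Q$ is at most

$$
\alpha w(\mathbf y)+\zeta+\Big[(\ell-2\Delta)b+(\alpha\eta sI-2\Delta\lambda)+2\kappa s\,\mathbf 1_{\{\tau<V\}}\Big]. \tag{8}
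$$

**Step 4: The bracket in (8) is at most $2\zeta$.**

*Case 1: $\tau<V$.* Then $f(\mathbf x)\le\tau/\alpha<\ell/\alpha$, so $I=1$. By (7), $2\Delta\lambda\ge\alpha^2\eta s=4\kappa s$. Also $\ell b\le\ell\Theta s\le\kappa s$, and $\alpha\eta s\le\kappa s$ because $\alpha\ge4$. The bracket is at most zero.

*Case 2: $\tau\ge V$.* Now $2\Delta\ge V$, and the third term vanishes.

The first term is nonpositive if $V=\ell$. Otherwise $s=Va/\kappa<\ell a/\kappa$, and the term is at most $\ell\Theta s\le\zeta$.

The second term is nonpositive if $I=0$ or $f(\mathbf x)\le V$. Otherwise $V<f(\mathbf x)\le\ell/\alpha$, so $s=Va/\kappa<\ell a/(\alpha\kappa)$. The term is then at most $\eta\ell a/\kappa\le\zeta$, because $\eta\le\ell\Theta$.

By (5) and (8), the drift of $Q$ is at most $4\alpha w(\mathbf y)$. Integrating gives $\ell\,\mathbb E[B+U_0]\le4\alpha(L'+C')$. Substituting in (6),

$$
J^{RCB}\le(1+\widehat\Gamma+8\alpha)(L'+C')\le9\alpha(L'+C'),
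$$

since $1+\widehat\Gamma\le\alpha/4+\alpha/4^{1/3}\le\alpha$. ∎

*Proof of Theorem 1(a).* Note that $\rho_0\ge2^{1/3}$. If $\widehat\Gamma\le\sqrt\Lambda$, then $\Gamma\le\sqrt\Lambda$ and $\rho_0=(\Lambda\Gamma)^{1/3}$. Proposition 3 gives the ratio

$$
9\alpha\le\max\{36,\ 15N^{2/3}\rho_0\}\le15N\rho_0 .
$$

Otherwise $\sqrt\Lambda<(\Lambda\widehat\Gamma)^{1/3}\le N^{2/3}(\Lambda\Gamma)^{1/3}$, so $\sqrt\Lambda\le N\rho_0$. Proposition 2 then gives a ratio of at most $2N\rho_0$. ∎

### 5.4 Optimality of Both Exponents

*Proof of Theorem 1(b).* Relabel the types so that type $N$ has the largest $\theta_i$ and the smallest $\ell_i$, and type 1 has the smallest $\theta_i$. Fix $R\ge1$, $\xi\ge1$ and $\bar n$. All asymptotic notation refers to $q\to\infty$. Put

$$
P=\ell/R,\qquad d=\theta_N^{-1}\ln(1+2/\xi),\qquad \gamma_j=1-e^{-\theta_jd}.
$$

**Step 1: The instance.** Let

$$
f(\mathbf x)=\begin{cases}
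P/q,&\min_jx_j>q,\\
P,&\min_jx_j\le q\ \text{ and }\ \max_jx_j>(\xi+1)q,\\
\ell,&\text{otherwise.}
\end{cases}
$$

This function is positive and componentwise non-increasing. The batches are as follows.

| | each type $j<N$ | type $N$ |
|---|---|---|
| first batch | $2q$ | $2q+\lfloor(\xi+2)q\rfloor$ |
| each later batch | $\lfloor(1+\gamma_j)q\rfloor$ | $\lfloor(1+\gamma_1)q\rfloor+2q$ |

Conditions (i) and (ii) of Section 4.1 hold.

**Step 2: The benchmark.** On $\sigma_n$, make $q$ matches immediately after each batch and $q$ further matches after the last. Skip any match that is infeasible.

Between batches, the type-$j$ queue is thinned binomially with survival probability $1-\gamma_j$. For type $N$ this probability is $\xi/(\xi+2)$. By induction and the law of large numbers, just after each batch,

$$
X_j=2q+o(q)\quad(j<N),\qquad X_N\ge(\xi+3)q-o(q)
$$

in probability. Indeed, in units of $q$, one round takes a type $j<N$ through the values $2$, $1$, $1-\gamma_j$, $2$. It takes type $N$ through values at least $\xi+3$, $\xi+2$, $\xi$, $\xi+3$.

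It follows that $(n+1)q-o(q)$ matches are made. All but $o(q)$ of the first $q$ matches after each batch cost $P/q$. All but $o(q)$ of the final $q$ matches have $X_N>(\xi+1)q$ and cost at most $P$.

The counts divided by $q$ are bounded, so we may take expectations in (1):

$$
\begin{aligned}
\frac{J^{OPT}(\sigma_n)}{q}
&\le P+(n-1)\sum_{j<N}\ell_j\gamma_j+\mu\big[(n-1)\gamma_1+\xi+2n\big]+o(1)\\
&\le P+\mu\xi+n(2\mu+hd)+o(1).
\end{aligned}\tag{9}
$$

The second line uses $\gamma_j\le\theta_jd$ and $\theta_1\le\theta_N$.

**Step 3: No policy can preserve the surplus.** Fix any policy, any $n\le\bar n$ and any $j\ne1$. Matches do not change $z=X_j-X_1$. Writing $A_j(t)$ for cumulative arrivals,

$$
z(t)=A_j(t)-A_1(t)-\int_0^t(\theta_jX_j-\theta_1X_1)\,dt'+\mathcal M_j(t).
$$

Here $\mathcal M_j$ is a martingale with $\mathbb E\mathcal M_j(\infty)^2=\mathbb E[D_j+D_1]=O(q)$. Let $\mathcal M_j^*=\sup_t|\mathcal M_j(t)|$. Doob's inequality gives $\mathbb E\mathcal M_j^*=O(\sqrt q)$, uniformly over policies.

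Let $S_j$ be the deterministic solution of

$$
S_j(t)=A_j(t)-A_1(t)-\theta_j\int_0^tS_j\,dt'.
$$

The function $g=z-S_j-\mathcal M_j$ is absolutely continuous and starts at zero. Since $\theta_1\le\theta_j$, almost everywhere

$$
g'\le-\theta_j(z-S_j)=-\theta_j(g+\mathcal M_j).
$$

So $g$ cannot increase while it exceeds $\mathcal M_j^*$. Thus $z\le S_j+2\mathcal M_j^*$ at all times.

By induction, $S_N\le(\xi+2)q$ just after each batch, so $S_N(t)\le\xi q$ for $t\ge nd$. For $1<j<N$, the function $S_j$ starts at zero. It is multiplied by $1-\gamma_j$ between batches and jumps by at most $\gamma_jq$. Hence $S_j\le q\le\xi q$ throughout.

With $Z=2\sum_{j\ne1}\mathcal M_j^*$, we conclude that

$$
\max_jX_j(t)\le X_1(t)+\xi q+Z\quad\text{for all }t\ge nd,\qquad\mathbb EZ=O(\sqrt q).
$$

From time $nd$ onward, every match made with $X_1\le q-Z$ therefore costs $\ell$. A type-1 abandonment is also charged $\ell$. Since $X_1$ eventually falls to zero, the charge from time $nd$ onward is at least $\ell\big(\min\{X_1(nd-),q\}-Z-1\big)$. Lemma 1 applies with $\delta=O(\sqrt q)$.

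**Step 4: Choosing the parameters.** Combine Lemma 1 with (9). Let $q\to\infty$ and then $\bar n\to\infty$. Since $PR=\ell$ and $d\le2/(\theta_N\xi)$,

$$
\frac1{\rho^*}\le\frac{P+\mu\xi+R(2\mu+hd)}{\ell}
\le\frac1R+\frac\xi\Lambda+\frac{2R}\Lambda+\frac{2R}{\Gamma\xi}.
$$

Set $G=(\Lambda\Gamma/2)^{1/3}$, $R=\min\{\sqrt{\Lambda/2},G\}$ and $\xi=\Lambda/G$. Both $R$ and $\xi$ are at least one, because $\Lambda\ge2$ and $1\le\Gamma\le\Lambda$. The four terms are then at most

$$
\sqrt{2/\Lambda}+1/G,\qquad 1/G,\qquad \sqrt{2/\Lambda},\qquad 1/G.
$$

These bounds sum to $(8/\Lambda)^{1/2}+(54/(\Lambda\Gamma))^{1/3}$. Finally, $\sqrt8+54^{1/3}<7$. ∎

## 6. Beyond Asymmetry: Balanced Streams and Identical Types

The factor-2 theorem of Liu, Zhang and Zhang concerns *balanced* streams, which contain equally many agents of every type. Under abandonment, balance yields a guarantee that does not depend on costs or patience. That guarantee must still grow with the number of types.

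**Proposition 4.** *On balanced streams, $AB_\ell$ is $(N+1)$-competitive in every market. If all $N$ types are identical, there is an admissible $f$ for which every forecast-free policy has ratio at least $N^{1/3}/7$ on balanced streams.*

*Proof.* On a balanced stream, all the $D_i'$ are equal. With $\beta=\ell$, the right side of (4) is then $(N+1)(L'+C')$.

For identical types, $\Lambda=N$ and $\Gamma=1$. Use the instance of Section 5.4, and fix $\bar n$ and $q$ so large that

$$
\inf_\pi\mathbb EJ^\pi(\sigma_\nu)>\frac{N^{1/3}}7\,\mathbb EJ^{OPT}(\sigma_\nu), \tag{10}
$$

where $\pi$ ranges over forecast-free policies. The function $f$ is symmetric, so any type can carry the surplus. The other types arrive in equal numbers.

Concatenate $HN$ independent copies of $\sigma_\nu$, giving each type the surplus in exactly $H$ copies. Place each copy in its own time window of length $T$. After the last window, add the fewest agents needed to balance the stream. The surplus totals of the types are sums of $H$ independent bounded variables with a common mean. The expected number of added agents is therefore $O(\sqrt H)$, and the benchmark can let them all abandon.

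For fixed $H$, the probability that some agent's patience outlasts its window tends to zero as $T\to\infty$. Up to a vanishing error in (1), each window is then a separate run from an empty system. Conditional on the earlier windows, the online policy acts as a forecast-free policy on the current copy.

Its expected cost is thus at least $HN\inf_\pi\mathbb EJ^\pi(\sigma_\nu)-o(1)$. The benchmark pays at most $HN\,\mathbb EJ^{OPT}(\sigma_\nu)+O(\sqrt H)+o(1)$. By (10), taking $H$ and then $T$ large proves the claim. ∎

## 7. Conclusion

No forecast-free policy extends the universal constant of Cost-Balancing to markets with abandonment. With exponential patience and a fixed number of types, the best ratio in an aligned market has order $\min\{\Lambda^{1/2},(\Lambda\Gamma)^{1/3}\}$. Two simple randomized variants of the balancing rule attain this order.

Several questions remain. We have not determined the dependence on $N$: for identical types, our bounds are $N^{1/3}/7$ and $N+1$. The upper bound also holds in markets that are not aligned, but it need not be tight there. Finally, the upper bounds rely on memoryless patience and on a benchmark that cannot foresee departures.
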